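# Complete Probabilistic Hierarchies for Inference of Limiting Programs with Bounded Number of Mind Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study probabilistic identification of recursive functions by programs that may make up to $m$ guesses about each value. For every finite $m\ge2$ and all probabilities $p<q$, we determine whether probability $p$ gives more learning power than probability $q$.

- For EX identification the hierarchy has three intervals of constant power if $m=2$, and two if $m\ge3$.
- For BC identification the only such interval is $(m/(m+1),1]$.

Below these intervals every decrease of probability increases the power. This solves problems left open by Vīksna and corrects two of the hierarchies stated by him.

## 1 Introduction

A pupil who sometimes corrects her first answer may still know her subject, provided that she does not need too many attempts. Learning of programs that revise their answers was introduced by Case, Jain and Sharma [4]. Vīksna [10] bounded the number of attempts by $m$ and considered the classes $EX_p[m]$ and $BC_p[m]$ of sets identifiable with probability $p$.

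For ordinary programs ($m=1$), Pitt [9] showed that the learning power changes exactly at the probabilities $1/n$. For $m\ge2$, the picture given in [10] is as follows.

- The first change for $EX[m]$ occurs at $m/(m+1)$ (Theorem 8 there).
- Above $1/2$, the changes for $EX[2]$ occur exactly at $n/(2n-1)$, as in Freivalds' hierarchy for finite identification [7] (Theorem 7, stated without proof).
- The changes for $BC[m]$ occur exactly at $m/(m+n)$ (Theorem 10).

The rest of the hierarchy for $EX[m]$, including all probabilities below $1/2$, was left open, and infinite discrete hierarchies near $1$ were expected. We know of no later progress on these questions. Related hierarchies are surveyed in [1]; dense ones are known for monotonic language learning [8].

We determine both hierarchies on all of $(0,1]$ for every finite $m\ge2$. Call $p<1$ a *cut point* if probability $p$ gives more power than every larger probability.

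| Type | Cut points |
|---|---|
| $EX[2]$ | $2/3$, $3/5$, and every real in $(0,4/7]$ |
| $EX[m]$, $m\ge3$ | $m/(m+1)$, and every real in $(0,(2m-1)/(2m+1)]$ |
| $BC[m]$, $m\ge2$ | every real in $(0,m/(m+1)]$ |

This strengthens the separations in Theorems 7, 8 and 10 of [10]. It also shows that the equalities in Theorem 7 fail for $n\ge4$, and that those in Theorem 10 fail for $m\ge2$, $n\ge1$.

Several tools come from earlier work. We use self-describing functions as in [5, 10], voting as in [7, 10], and probabilities of convergence as in [9]. Games were used to compare teams of finite learners in [3]. The splitting in Lemma 6 resembles the recursion for Popperian learning in [2]. Lemma 7 is Frankl's extension [6] of Katona's circle argument.

## 2 Notation and definitions

Throughout, $m\ge2$ is fixed. An *$m$-program* prints at most $m$ numbers, its *guesses*, on each input $x$, and need not halt. It *holds* its latest guess. It is *correct* for $f$ if at every $x$ it finally holds $f(x)$. Such programs translate effectively to and from the functions $\varphi_h^m$ of [10]. An instruction to print the value already held has no effect.

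A probabilistic inductive inference machine $M$ uses fair coins, as in [9]. Let $\Omega$ be the space of coin sequences and $\mu$ its measure. By $M^\alpha(\sigma)$ we denote the hypothesis on the string $\sigma$ with coins $\alpha$. By delaying and repeating hypotheses, we may assume that it is always defined and depends on at most $|\sigma|$ tosses. The prefix of $\sigma$ of length $x$ is $\sigma|x$.

**Definition 1** *A set of total recursive functions belongs to $EX_p[m]$ if some machine, on each $f$ in the set, converges with probability at least $p$ to a correct $m$-program.* □

**Definition 2** *A set of total recursive functions belongs to $BC_p[m]$ if some machine, on each $f$ in the set, with probability at least $p$ outputs only finitely many incorrect $m$-programs.* □

By the recursion theorem, our constructions may use indices of the programs whose guesses they direct.

## 3 Probabilistic EX identification of limiting programs

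Put
$$\Theta_2=\left(0,\tfrac47\right]\cup\left\{\tfrac35,\tfrac23\right\},\qquad 
\Theta_m=\left(0,\tfrac{2m-1}{2m+1}\right]\cup\left\{\tfrac m{m+1}\right\}\quad(m\ge3).$$

**Theorem 1** *For all $m\ge2$ and $0<p<q\le1$ the following holds:*

1. *if $[p,q)$ meets $\Theta_m$, then $EX_p[m]-EX_q[m]\ne\emptyset$;*
2. *otherwise $EX_p[m]=EX_q[m]$.* □

We reduce part (1) to a game with rational parameters $0<e'<e$, played in rounds $s=0,1,\dots$

In round $s$, Builder chooses a set $X_s$ of measure $1$, a finite union of half-open rational intervals. For $s>0$ he also names a *parent* of $s$, which is $s-1$ or an ancestor of $s-1$. Opponent answers with a set $Y_s$ of measure $1$ in a nonatomic measure space. Informally, these sets are the two players' currently correct programs.

The *branch* of $s$ consists of $s$ and its proper ancestors. We write $|\cdot|$ for measure, and $X_I,Y_I$ for unions over an interval $I$ of rounds. A *window* is a sequence $I_1,\dots,I_m$ of adjacent nonempty intervals such that the first rounds of $I_2,\dots,I_m$ have parents earlier than $I_1$. The rules are:

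- **(B1)** The union of Builder's sets along a branch has measure at most $1+e$.
- **(B2)** If $v$ is an ancestor of $s$, every point of $X_s$ used before round $v$ lies in $X_v$.
- **(O1)** The union of Opponent's sets along a branch has measure at most $1+e'$.
- **(O2)** If a window satisfies $\bigcap_jX_{I_j}=\emptyset$ and $v$ is a proper ancestor of all its rounds, then $Y_v\cap\bigcap_jY_{I_j}=\emptyset$.

Builder wins if Opponent has no legal answer. A *strategy* is a finite decision tree whose tests are rational linear inequalities between measures of Boolean combinations of answers. We call $e$ *critical* if Builder has a winning strategy for every rational $e'\in(0,e)$.

**Lemma 1** *If $e$ is critical and $r=1/(1+e)<q\le1$, then $EX_r[m]-EX_q[m]\neq\emptyset$.* □

**Proof.** Choose dyadic $q_0,q_1$ with $r<q_0<q_1<q$. Fix a winning strategy for $e'=1/q_0-1$, using at most $R$ rounds. Choose $P$ so that $N=(1+e)P$ is an integer and all Builder's sets are unions of *cells* $[i/P,(i+1)/P)$.

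Regard each function value as a list of $N$ programs together with a *label*. Let $\mathcal A$ contain the recursive $f$ for which at least $P$ places of the list in $f(x)$ converge, as $x\to\infty$, to correct programs for $f$. Following a random place shows that $\mathcal A\in EX_r[m]$.

Given $M$, we construct $f\in\mathcal A$ on which $M$ succeeds with probability less than $q$. We maintain a string $\sigma$, a list, a partial play, and a program for each cell used in that play. Every appended entry of $\sigma$ carries the current list.

Opponent's sets consist of pairs $(\alpha,h)$. We measure them by $\mu$ times counting measure, and divide by $q_0$ when consulting the strategy. Choose a rational $\varepsilon>0$ whose product with the greatest possible number of sets examined in one check below is less than $q_1-q_0$.

*Opening round $s$.* Obtain Builder's move, and give new programs to the cells not used earlier in the present play. Put the programs of $X_s$ into the list without displacing those of its ancestors. This is possible by (B1).

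Some entries of $\sigma$ are *live test points*, each with a type $(s_1,\dots,s_m)$. Give such a point label $j$ if $s=s_j$ and the parent of $s$ precedes $s_1$. Then, for every sequence $s=s_1<\dots<s_m<R$, append a live test point of that type with label $1$. Put $n_s=|\sigma|$.

*Waiting in round $s$.* Repeat the following step. Append an entry with label $0$, make the programs of $X_s$ print $\sigma(x)$ at every $x<|\sigma|$, and simulate the hypotheses of $M$ for $|\sigma|$ steps.

Call a hypothesis *refuted* if at some $x<|\sigma|$ it has printed $m$ guesses, all different from $\sigma(x)$. For $a\le|\sigma|$, let $U(a)$ contain those $\alpha$ for which $M^\alpha$ outputs the same unrefuted hypothesis on all prefixes of $\sigma$ of length at least $a$. Let $V(a)\subseteq U(a)$ contain those for which this hypothesis has printed $\sigma(x)$ at each $x<n_s$.

Stop when $\mu(V(a))\ge q_1$ for some $a$. For the least such $a$, provisionally put
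$$Y_s=\{(\alpha,M^\alpha(\sigma)):\alpha\in V(a)\}.$$

*Checking round $s$.* For every proper ancestor $v$ of $s$, examine

- (a) the set of $(\alpha,h)\in Y_v$ with $h\ne M^\alpha(\sigma)$;
- (b) the set $Y_v\cap\bigcap_jY_{I_j}$, for each window ending at $s$ to which (O2) applies with this $v$.

If all these sets have measure less than $\varepsilon$, delete from $Y_s$ every pair whose $\alpha$ occurs in one of them. Shrink the remainder to measure $q_0$ and open the next round.

Otherwise choose one of measure at least $\varepsilon$. In case (b), give label $m+1$ to the live test point whose type lists the first rounds of $I_1,\dots,I_m$. In either case *return to $v$*: erase $Y_v$ and all later rounds, abandon the programs created in those later rounds, declare their test points no longer live, and resume waiting in round $v$. The string $\sigma$ is kept.

*End.*

The accepted answers are legal. The deletions for (a) leave at most one hypothesis for each $\alpha$ along a branch, which gives (O1). Those for (b) give (O2), by induction on the last round of the window.

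Our programs need at most $m$ guesses. At a live test point, a program of the present play has printed only values that the point had in rounds of the present play containing its cell. A return to $v$ preserves this property: by (B2), a surviving cell used in an erased round belongs to $X_v$, and the points that stay live did not change in the erased rounds. Thus, when label $m+1$ is assigned, the condition $\bigcap_jX_{I_j}=\emptyset$ leaves each surviving program a guess to spare. That point never changes again, and all other points take at most $m$ values.

Since Builder's strategy wins, either we wait forever in some round $v$, or there is a least $v$ to which we return infinitely often. In the second case, from some time on all opened rounds are descendants of $v$. In both cases, therefore, the strings at the sufficiently late waiting steps of round $v$ form an increasing chain. Its union $f$ is recursive. The $P$ programs of $X_v$ keep their places and are correct, so $f\in\mathcal A$.

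Suppose that $M$ succeeds on $f$ with probability at least $q$. Then some $a^*$ satisfies $\mu(V(a^*))\ge q_1$ at all sufficiently late waiting steps of round $v$. Hence we do not wait forever, and every sufficiently late $Y_v$ has its coin sequences in $U(a^*)$. Along these waiting steps $U(a^*)$ decreases, and each late return to $v$ removes measure at least $\varepsilon$ from it. This cannot happen infinitely often. □

We now construct strategies. Put
$$t=1-(m-1)e,\qquad t'=1-(m-1)e',\qquad\gamma=t'-t>0.$$
Points not used before are *fresh*. An interval of positive rounds is *final* if it ends at the latest round. An inequality about the answers is *forced* if Builder has a winning continuation whenever it fails. Forced inequalities may be assumed to hold.

The next three lemmas use plays in which every positive round has parent $0$. Builder names $C_s\subseteq X_0$ of measure $e$ and obtains $X_s$ by replacing $C_s$ with fresh points. By (O1), the set $C'_s=Y_0-Y_s$ has measure at most $e'$. Write $C_I=\bigcap_{s\in I}C_s$, and similarly $C'_I$. For $m$ adjacent intervals, (O2) says
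$$\bigcup_jC_{I_j}=X_0\quad\Longrightarrow\quad\bigcup_jC'_{I_j}=Y_0.\tag{$*$}$$

**Lemma 2** *The number $1/m$ is critical. If $m=2$, so is $2/3$.* □

**Proof.** For $e=1/m$, let $C_1,\dots,C_m$ partition $X_0$. Then $(*)$ requires $me'\ge1$, which is false.

For $m=2$ and $e=2/3$, let the sets $X_0-C_s$, $s=1,2,3$, partition $X_0$. Apply $(*)$ to $\{1\},\{2\}$ and to $\{1,2\},\{3\}$. The three sets $Y_0-C'_s$ must be disjoint, although each has measure greater than $1/3$. □

**Lemma 3** *If $m\ge3$, every rational $e$ with $2/(2m-1)\le e<1/(m-1)$ is critical.* □

**Proof.** Here $0<2t\le e$ and $e+2t\le1$. We use two observations.

*Covering.* Take one or more pairs $(I,J)$ of adjacent intervals, with each $J$ final. If the intersection of the sets $C_I\cup C_J$ has measure at least $e+t$, then the intersection of the sets $C'_I\cup C'_J$ is forced to have measure at least $e'+t'$. Indeed, Builder can cover the complement of his intersection in $m-2$ further rounds, and $(*)$ applies to each pair.

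*Peeling.* Let $K$ be final and let $S\subseteq C_K$ have measure $t$. Builder plays a set containing $C_K-S$ and disjoint from $S$, and adds this round to $K$. This removes exactly $S$ from $C_K$. By covering, it removes measure at least $t'$ from $C'_K$.

Builder maintains a final interval $I$ such that $A=C_I$ and $A'=C'_I$ satisfy
$$|A|\ge2t,\qquad\eta:=|A|-|A'|\ge0.$$
Initially any single round will do. We show how to win or increase $\eta$ by at least $\gamma$. Since $\eta\le1$, this suffices.

Peeling does not decrease $\eta$, so arrange that $|A|=2t+u$ with $0\le u<t$. Put
$$u'=|A'|-2t'=u-\eta-2\gamma.$$
Choose $Q\subseteq X_0-A$ with $|A\cup Q|=e+t$. Number the next rounds $1,2,\dots$ Their sets will be $C_i=Q\cup F_i$, where $F_i\cap Q=\emptyset$ and $|F_i|=t+u$.

First choose $|F_1\cap A|=u$. This forces
$$|C'_1\cap A'|\le u'.\tag{1}$$
Indeed, the complement of $A\cup C_1$ has measure $(e-t)+(m-3)e$. Builder could cover it by one interval consisting of a round and a peeling, followed by $m-3$ single rounds. The corresponding primed sets have total measure at most $(e'-t')+(m-3)e'$. So $(*)$ forces $|A'\cup C'_1|\ge e'+2t'$, which implies (1).

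If $u=0$, then $u'<0$ and Builder wins. Otherwise write $t=nu+x$, with $n\ge1$ and $0\le x<u$. For $1\le i<n$, obtain $F_{i+1}$ by exchanging a part of $F_i-A$ of measure $u$ for a part of $A-F_i$. This forces
$$|C'_{i+1}-C'_i|\le u'.\tag{2}$$
Indeed, Builder could peel $F_i\cap F_{i+1}$ from the interval $\{i,i+1\}$. The interval $J$ of all rounds after $I$ would still satisfy $Q\subseteq C_J$, so covering gives $|C'_J|\ge e'+t'-|A'|$. Hence $|C'_i\cap C'_{i+1}|\ge|C'_J|+t'\ge e'-u'$, proving (2).

In round $n+1$ make a similar exchange of measure $x$, so that $|F_{n+1}\cap A|=t$. This forces
$$|C'_{n+1}\cap A'|\ge t'.\tag{3}$$
Indeed, Builder could next play $C=(A\cup Q)-(F_{n+1}\cap A)$. With $J$ again comprising all rounds after $I$, both $A\cup C_J$ and $C_{n+1}\cup C$ contain $A\cup Q$. By covering, $(A'\cup C'_J)\cap(C'_{n+1}\cup C')$ has measure at least $e'+t'$. It is contained in $(A'\cap C'_{n+1})\cup C'$, proving (3).

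By (1)–(3),
$$|C'_{n+1}-C'_n|\ge t'-nu'\ge x+\eta+\gamma.$$
On the other hand, $|C_n\cap C_{n+1}|=e-x\ge e-u\ge2t$. Thus $\{n,n+1\}$ is the required new interval. □

**Lemma 4** *If $m\ge3$, every rational $e$ with $1/(m-1)\le e<1$ is critical.* □

**Proof.** Regard $X_0$ as a circle of length $1$, and play $C_s=[se,(s+1)e)$ for $1\le s\le R$. Put $h=\lceil1/e\rceil$, so $2\le h\le m-1$. Any $h$ consecutive arcs cover the circle. Any $h-1$ consecutive arcs leave a gap of length $\tau=1-(h-1)e\in(0,e]$.

Fix $y\in Y_0$, and call $s$ *active* if $y\notin C'_s$. Mark, as far as they exist, the first $m$ active rounds, the first block of $h-1$ consecutive active rounds after them, and the first active round after that block. At most $2m$ rounds are marked. Let $[z,z+\tau)$ be the gap left by the block, taking $z=0$ if there is no block.

Divide the play into *laps*, starting a lap whenever $z\in C_s$. There are at least $Re-2$ complete laps. If $z$ has offset $d$ in the first arc of a lap, the lap has $h-1+\lfloor(d+\tau)/e\rfloor$ rounds. Thus it has $h$ rounds, or it has $h-1$ rounds and its first arc contains $[z,z+\tau)$.

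Suppose that a complete lap is entirely active and unmarked. Then all the marked rounds exist and precede it. If the lap has $h$ rounds, take them singly, preceded by $m-h$ intervals each containing an active round. This contradicts $(*)$ at $y$.

If it has $h-1$ rounds, take $m-h-1$ such intervals before the marked block, the rounds of the block singly, the interval between the block and the lap, and the first round of the lap. Again $(*)$ fails at $y$.

Hence every $y$ lies in at least $Re-2m-2$ sets $C'_s$. Integration gives $Re'\ge Re-2m-2$, which is false for large $R$. □

For $m=2$ we also use rounds whose parent is not $0$.

**Lemma 5** *If $m=2$, every rational $e\in[3/4,3/2]$ is critical.* □

**Proof.** Now $-1/2\le t\le1/4$. For a final interval $I$, possibly empty, put
$$K=X_I\cap X_0,\quad K'=Y_I\cap Y_0,\quad b=|K|,\quad b'=|K'|,$$
$$\theta=t+b,\qquad\theta'=t'+b',\qquad\eta=b'-b.$$
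Call $I$ a *position* if $\theta\le1/2$ and $\eta\ge0$. We start with the empty position. Again it suffices to win or reach a position with $\eta$ increased by at least $\gamma$.

From a position, Builder always continues with a child of $0$ and avoids $X_I$ until the next position. By (O2), the answers avoid $K'$.

When $\theta\ge0$ he may make the following *standard opening*. He plays a child $v$ of $0$ with $X_v=(X_0-K)\cup F$, where $F$ is fresh and $|F|=b$. Choose $F'\subseteq Y_v-Y_0$ of measure $b'$, and put $U=(Y_0-K')\cup F'$, so $|U|=1$. Each child $s$ of $v$ then uses a set $A\subseteq X_v$ of measure $\theta$, completed by fresh points. This obeys (B1) and (B2). By (O1), the set $A'=Y_s\cap U$ has measure at least $\theta'$. By (O2), consecutive children with disjoint sets $A$ have disjoint sets $A'$.

In particular, a position with $\theta=1/2$ is winning, since two such children would require $2\theta'\le1$.

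*Case 1: $t\le0$ and $\theta\ge-t$.* Here $b\le2\theta\le1$. Make the standard opening and play two disjoint sets whose union contains $F$. These two rounds form a new position. Its value of $b$ is $2\theta-b=b+2t$, and its value of $b'$ is at least $2\theta'-b'=b'+2t'$.

*Case 2: $t\le0$ and $\theta<-t$.* Choose $S\subseteq X_0-K$ of measure $t+1/2$. Play a child $v$ of $0$ using $S$ and fresh points. Then play two children of $v$ using complementary halves of $X_v$ and fresh points. Each branch uses measure at most $2-t=1+e$.

Put $c=|Y_v-Y_0|$. The two children receive answers that are disjoint within $Y_0\cup Y_v$, each of measure at least $t'+c$ there. The three answers therefore cover measure at least
$$\max(1-c,\,2t'+c)\ge t'+1/2$$
of $Y_0-K'$. Add these rounds to $I$. The new $\theta$ is $\theta+t+1/2<1/2$, and $\eta$ increases by at least $\gamma$.

*Case 3: $t>0$ and $\theta+t\le1/2$.* Play a child of $0$ using measure $t$ from $X_0-K$ and fresh points, and add it to $I$. Its answer uses measure at least $t'$ from $Y_0-K'$, as required.

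For $t>0$, Case 3 applies to the empty position. All subsequent positions will have $b\ge t$.

*Case 4: $t>0$ and $1/2-t<\theta<1/2$.* Put $u=1-2\theta$ and $u'=1-2\theta'$. Then $0<u\le1-4t$ and $u'\le u-2\eta$. Let $n\ge0$ be least such that
$$\Sigma:=2t+b-nu\le1-2t.$$
If $n=0$, then $\Sigma>1/2$; put $r_1=1/2-t$ and $r_2=\Sigma-r_1$. If $n\ge1$, then $\Sigma>1-2t-u\ge2t$; put $r_1=r_2=\Sigma/2$. In both cases $t\le r_1,r_2\le1/2-t$ and $nu\le b$.

Make the standard opening, regard $X_v$ as a circle, and play
$$A_i=[i\theta,(i+1)\theta),\qquad 0\le i\le2n+1.$$
Consecutive arcs are disjoint, while the first and last overlap in measure $nu$. Arrange the circle so that $F$ consists of this overlap, a further part of $A_0$ of measure $r_2-t$, and a further part of $A_{2n+1}$ of measure $r_1-t$. These measures add up to $b$, and
$$|A_0\cap X_0|=r_1,\qquad|A_{2n+1}\cap X_0|=r_2.$$

Both $A'_i$ and $A'_{i+2}$ avoid $A'_{i+1}$, so $|A'_{i+2}-A'_i|\le u'$. Since $A'_0\cap A'_1=\emptyset$, it follows that $|A'_0\cap A'_{2n+1}|\le nu'$. For $r'_1=|A'_0\cap Y_0|$ and $r'_2=|A'_{2n+1}\cap Y_0|$ we obtain
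$$r'_1+r'_2\ge2\theta'-b'-nu'\ge r_1+r_2+2\gamma+(2n+1)\eta.$$

Builder can stop after the first arc and take that round as his position, or continue and take the last. If $n\ge1$, he stops when $r'_1-r_1\ge\eta+\gamma$; otherwise the last round has this gain. If $n=0$, he stops when $r'_1\ge r_1$, obtaining a winning position with $\theta=1/2$; otherwise $r'_2-r_2\ge\eta+2\gamma$. □

**Lemma 6** *If $e$ is critical, so is $e+1/2$.* □

**Proof.** Let Opponent's parameter be $e''<e+1/2$. Choose a rational $e'\in(0,e)$ with $\delta=e'+1/2-e''>0$, and an integer $n>m/\delta$.

Builder splits $X_0$ into halves and plays $n$ successive copies of his strategy for $(e,e')$. Each copy is rooted at a child of $0$. Its initial set contains one half of $X_0$, the halves alternating, and all other points used by the copy are new. This obeys (B1) and (B2).

He abandons a copy as soon as its answers together cover more than $1/2+\delta$ of $Y_0$. Until then, its branches have measure at most $1+e''-(1/2-\delta)=1+e'$, and it inherits (O2). So Opponent can survive only if every copy is abandoned.

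However, once $y\in Y_0$ has occurred in $m-2$ copies, it cannot occur in two later consecutive copies. Those two, preceded by $m-2$ suitable groups of copies, would form a window violating (O2). Thus $y$ occurs in at most $m+n/2$ copies. Integration gives $n\delta\le m$, a contradiction. □

**Proof of Theorem 1.** (1) By Lemmas 2–6, the number $(1-r)/r$ is critical for every rational $r\in\Theta_m$. If $[p,q)$ meets $\Theta_m$, it contains such an $r$. Apply Lemma 1 and the inclusion $EX_r[m]\subseteq EX_p[m]$.

(2) Now $p$ and $q$ lie in the same one of the intervals
$$\left(\tfrac m{m+1},1\right],\qquad\left(\tfrac{2m-1}{2m+1},\tfrac m{m+1}\right],\qquad\left(\tfrac47,\tfrac35\right]\ \ (m=2).$$
We raise the success probability to its right endpoint. Choose a rational $r<p$ in the same interval, and put $e=(1-r)/r$.

Let $M$ identify $f$ with probability at least $p$, and let $w(h)$ be its probability of converging to $h$. Call a program *sound* if every $m$-th guess it prints is right. The statements "$w(h)>c$" for rational $c$, "$h$ is incorrect" and "$h$ is sound" are uniformly $\Sigma^0_2$ in $f$. A search through such statements can be simulated in the limit, so a deterministic machine converges to its result whenever it ends.

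For a finite set $W$ of incorrect programs, search for a *sample*. This is a finite set of sound programs outside $W$, with positive rational weights $d(h)$ summing to $1$ and satisfying $r\,d(h)<w(h)$. The correct programs guarantee that one exists. Its incorrect members have weight at most
$$\frac{1-p-w(W)}r<e-\frac{w(W)}r.\tag{4}$$

Call $x$ *settled* once a member of the sample prints an $m$-th guess there. Each program built below then copies that guess and stops at $x$. It may therefore use $m-1$ guesses while $x$ is unsettled.

*Voting.* If the incorrect weight is less than $1/m$, print a value whenever members of weight greater than $1-1/m$ hold it. Any $m$ such majorities share a member, so at most $m-1$ guesses are printed before $x$ is settled. The resulting program is correct. With $W=\emptyset$, this handles $r>m/(m+1)$.

For the other intervals, all machines use the same first sample, with $W=\emptyset$. Given a rational $\theta>0$ with $e-\theta\le1/m$, a *reserve machine* searches for a finite set $W$ of incorrect programs with $w(W)>r\theta$. It then takes a sample outside $W$ and applies voting. By (4), it succeeds whenever the first sample has incorrect weight at least $\theta$.

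*The case $m\ge3$.* Here $e<2/(2m-1)$, so $t=1-(m-1)e>e/2$ and $e-t<1/m$. We build $m$ programs, at most one of which is incorrect, and none if the sample has incorrect weight less than $t$. Adding one reserve machine with $\theta=t$ and choosing uniformly then gives success probability at least $m/(m+1)$.

At stage $s\ge1$, continue simulating the sample until there is a set $C_s$ of weight at most $e$ such that all members outside it hold a common value $v_s(x)$ at each unsettled $x<s$. Put $i_1=0$. Let $i_{s+1}=i_s$ if $d(C_s\cap C_{s+1})\ge t$, and let $i_{s+1}=i_s+1\bmod m$ otherwise.

For unsettled $x$, divide the stages $s>x$ into maximal *runs* with constant $v_s(x)$. Let $E$ be the set of members that have not held this value at any stage of the current run. Program $i\in\{0,\dots,m-1\}$ prints $v_s(x)$ if $i\ne i_s$ or $d(E)<t$.

We check the number of guesses. Suppose that $x$ is still unsettled and there have been $l\ge m$ runs, with sets $E_1,\dots,E_l$. Each $E_j$ is contained in every $C_s$ of its run. Any $m$ consecutive sets $E_j$ cover the sample, since $x$ is unsettled. Therefore
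$$d(E_j)\ge t,\qquad d(E_j\cup E_{j+1})\ge e+t.$$
The condition $d(E)<t$ has thus never held, and $i_s$ is constant within each run. At each boundary $d(C_s\cap C_{s+1})\le e-t<t$, so $i_s$ advances by one.

- If $l=m$, every program skips a run.
- Suppose $l=m+1$. If the two neighbours of some interior run $j$ had different values, each member would belong to two of $E_1,E_j,E_l$ or to one of the other $m-2$ sets. This gives $1\le(m-1/2)e$, which is false. So two values alternate. Each of our programs skips an interior run or both end runs, and prints $m-1$ guesses.
- If $l\ge m+2$, each member belongs to at least two of $E_1,\dots,E_{m+2}$, because skipping one run saves at most two guesses. This gives $2\le(m+2)e$, which is false for $m\ge3$.

If $x$ is never settled, then $v_s(x)=f(x)$ eventually, since $2e<1$. Hence every program $i$ with $i\ne i_s$ infinitely often is correct. This excludes at most one. If the incorrect weight is less than $t$, then eventually $d(E)<t$ at each such $x$, and all are correct.

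*The case $m=2$.* The target is $n/(2n-1)$, with $n\in\{2,3\}$ and $e<n/(n+1)$. Let $g(a)$ count the positive integers less than $(n+1)a$. This function is nondecreasing and superadditive, and $g(1)=n$.

At stage $s$, a member's *row* is the longest available string of length at most $s$ that uses the settled value at settled points and the member's first guess elsewhere. Let $a_s(\rho)$ be the weight of members whose rows extend $\rho$. We maintain $n$ strings, initially empty, so that exactly $g(a_s(\rho))$ of them extend $\rho$, for every $\rho$.

To pass to the next stage, overwrite the newly settled entries. This merges some prefixes, and by superadditivity no count exceeds its new prescribed value. Restore equality by increasing length. If it holds at $\rho$, superadditivity shows that enough of our strings equal $\rho$ to fill all deficits at its one-symbol extensions. Extend them accordingly.

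Each string defines a 2-program, since an entry changes only when it is settled. Let $a$ be the correct weight of the sample. For every $l$, eventually $a_s(f|l)\ge a$, so at least $g(a)$ of these programs are correct.

As $a>1-e>1/(n+1)$, at least one is correct. All $n$ are correct unless the incorrect weight is at least $\theta=1/(n+1)$. Moreover, $e-\theta<(n-1)/(n+1)\le1/2$. Adding $n-1$ copies of the reserve machine therefore gives at least $n$ successes among $2n-1$ machines. □

## 4 Probabilistic BC identification of limiting programs

For BC identification only the first interval of constant power remains. The simulation offered for Theorem 10(2) of [10] does not treat a majority that returns to an earlier value. It also lets the successful members of the team depend on the argument and on the hypothesis. The next theorem shows that it cannot be repaired.

**Theorem 2** *For all $m\ge2$ and $0<p<q\le1$ the following holds:*

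1. *if $p\le m/(m+1)$, then $BC_p[m]-BC_q[m]\ne\emptyset$;*
2. *if $p>m/(m+1)$, then $BC_p[m]=BC_q[m]$.* □

We need the following known fact [6], whose proof we include.

**Lemma 7** *Let $1\le c<L\le mc$. Among any $L-c+1$ of the arcs of length $c$ in $\mathbb Z_L$ there are $m$, not necessarily distinct, that cover $\mathbb Z_L$.* □

**Proof.** Number the arcs cyclically by $1,\dots,L$ so that arc $L$ is among the given ones. For each $1\le j\le c$, the arcs numbered $\min(j+ic,L)$, $0\le i<m$, cover the circle. Each of the $c-1$ missing arcs occurs in at most one of these $c$ lists. □

**Proof of Theorem 2.** (1) Choose a rational $r=P/N\le m/(m+1)$ with $p\le r<q$, and a rational $\varepsilon>0$ with $r+2\varepsilon<q$.

Let $\mathcal A$ contain the recursive $f$ such that $f(0)$ codes $N$ $m$-programs, at least $P$ of which are correct at all but finitely many arguments. Choosing one at random and patching it with the data shows that $\mathcal A\in BC_r[m]$. Given $M$, we construct $f\in\mathcal A$ on which $M$ succeeds with probability less than $q$.

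Put $c=N-P$, and define
$$(L,l)=\begin{cases}(P,m),&r>1/2,\\(N,m+1),&r\le1/2.\end{cases}$$
Then $c<L\le mc$. Call $L$ of our $N$ programs the *core*, and arrange them on a circle. A *letter* is the complement, among all $N$ programs, of an arc of length $c$. A word of $l$ letters is *terminal* if no core program belongs to all its first $m$ letters.

We maintain a string $\sigma$ whose entry at $0$ codes our programs. We also maintain $Z\subseteq\Omega$, initially empty, with $\mu(\Omega-Z)\ge L/N$.

A *record* is a triple $(x,w,B)$, where $w$ is a proper prefix of a terminal word and $B\subseteq\Omega$, such that:

- $\sigma(x)=|w|$;
- for $j<|w|$, exactly the programs in letter $j+1$ of $w$ have printed $j$ at $x$;
- for $\alpha\in B$, the hypothesis $M^\alpha(\sigma|x)$ has printed all of $0,\dots,|w|-1$ at $x$.

For a finite set $T$ of records, let $B_T(w)$ be the union of the sets $B$ in its records with word $w$. By convention, $B_T(w)=\Omega$ for empty $w$, and $B_T(w)=Z$ for terminal $w$. The *value* of $T$ is
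$$V(T)=\sum_w\mu(B_T(w)),$$
summed over the nonempty proper prefixes of terminal words. It is bounded independently of $T$.

For a letter $X$, let $\Psi_T(X)$ contain those $\alpha$ such that $\alpha\in B_T(w)$ implies $\alpha\in B_T(wX)$ whenever $wX$ is a prefix of a terminal word. We claim that
$$\mu(\Psi_T(X))\le r\quad\text{for some letter }X.\tag{5}$$
If $\alpha$ belongs to more than $L-c$ of these sets, Lemma 7 gives a terminal word all of whose letters $X$ satisfy $\alpha\in\Psi_T(X)$. Induction along that word gives $\alpha\in Z$. Hence the average measure of $\Omega-\Psi_T(X)$ is at least $(c/L)(L/N)=1-r$, proving (5).

Put $K_0=0$ and $K_{j+1}=(j+1)(K_j+1)+K_j$. We define procedures $\Pi_j$. If $\Pi_j$ returns, it returns at most $K_j$ records, of value at least $j\varepsilon$, at points created during that call. Procedure $\Pi_0$ returns the empty set.

*Procedure $\Pi_{j+1}$.* Start with $T=\emptyset$ and perform successive *trials*. At the start of a trial choose $X$ by (5). Then repeat these steps.

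*Step 1.* Call $\Pi_j$, obtaining $T'$. If $V(T\cup T')\ge(j+1)\varepsilon$, return $T\cup T'$ and discard the other records of this call.

*Step 2.* Append a point $x$ with value $0$. Add $(x,\text{empty word},\Omega)$ to $T'$, and call the result a *batch*. Make the programs in $X$ print the current values at all points created during this trial.

*Step 3.* For each batch of this trial, let $G$ contain those $\alpha$ for which, at every record point $x$ of the batch, $M^\alpha(\sigma|x)$ prints $\sigma(x)$ within $|\sigma|$ steps. If some batch has $\mu(G)\ge r+2\varepsilon$, end the trial.

For the batch $T'$ that ends the trial, Step 1 gives
$$\sum_w\mu(B_T(w)-B_{T'}(w))=V(T\cup T')-V(T')<\varepsilon.$$
Also $\mu(G-\Psi_T(X))\ge2\varepsilon$. Therefore the batch contains a record $(x,w,B)$ such that $wX$ is a prefix of a terminal word and
$$\mu\big((B\cap G)-B_T(wX)\big)\ge\frac{\varepsilon}{K_j+1}.\tag{6}$$
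Increase $\sigma(x)$ by one and discard all records of this trial.

If $wX$ is not terminal, add $(x,wX,B\cap G)$ to $T$ and start another trial. If it is terminal, add $B\cap G$ to $Z$ and *abort* all running procedures.

*End.*

By (6), a call completes at most $(j+1)(K_j+1)$ trials, which proves the bound $K_{j+1}$. Records remain valid, because a trial prints only at points created during it, and all other retained records precede the point whose value is increased.

An abort requires hypotheses that have printed $l$ different values. So it is impossible when $l=m+1$, and then $Z$ stays empty. When $l=m$, the hypotheses concerned have used all their guesses and are incorrect at $x$.

Choose $J$ so large that $\Pi_J$ cannot return, and run it. After each abort, make the core print all current values, reset $Z$ to $\emptyset$ if $\mu(Z)>1-r$, and run $\Pi_J$ again. This maintains the condition on $Z$.

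Our programs need at most $m$ guesses. At a point whose last word is $w$, a program prints once for each letter of $w$ containing it, and at most once more. This suffices if $|w|<m$. If $|w|=m$, a core program belongs to at most $m-1$ letters. Programs outside the core exist only when such a word is terminal, and they never print at that point again.

Suppose that there are infinitely many aborts. All values present after an abort are final, so we obtain a recursive $f$. The core is correct, hence $f\in\mathcal A$. By (6), the set $Z$ is reset infinitely often. Between successive resets, coin sequences of measure greater than $1-r$ produce an incorrect hypothesis on a new prefix of $f$. With probability at least $1-r$ this happens infinitely often, so $M$ succeeds with probability at most $r$.

Otherwise consider the innermost call that never ends. One of its trials runs forever, and all subcalls of that trial return. The values present after each repetition are final, so again we obtain a recursive $f$. The $P$ programs in the letter of this trial are correct almost everywhere, hence $f\in\mathcal A$. If $M$ succeeded with probability at least $q$, a sufficiently late batch would eventually have $\mu(G)\ge r+2\varepsilon$. The trial would end, a contradiction.

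(2) On data $f|n$, weight the hypotheses of $M$ by their probabilities. Output the program that prints a value whenever hypotheses of weight greater than $m/(m+1)$ hold it. Any $m+1$ such majorities share a member, so it makes at most $m$ guesses. For all large $n$ the correct hypotheses have weight greater than $m/(m+1)$, and the output is correct. □

## 5 Some conclusions and open problems

Allowing a single correction of each value replaces Pitt's discrete hierarchy by one containing a whole interval of cut points. In particular, for finite $m\ge2$, no two probabilities below $1/2$ give the same power. The hierarchies for $EX[m]$ and $BC[m]$ differ for every $m\ge2$, as expected in [10].

Our results do not cover $EX[\star]$, where the number of guesses is unbounded. Lemma 1 depends on exhausting the guesses of a hypothesis, so that case needs another argument.

It also remains to determine when $EX_p[m]\subseteq EX_q[n]$ or $BC_p[m]\subseteq BC_q[n]$ for $m<n$, that is, how much probability can be gained from additional guesses.
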